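# How many dipoles of unknown orientation can Champagne reconstruct?

Claude

*Autonomous unpublished manuscript*

## Abstract

Champagne estimates MEG and EEG sources by maximizing a marginal likelihood with one free covariance block per voxel. Its published guarantee of perfect reconstruction charges $d_c$ sensors per active dipole, where $d_c=2$ for MEG and $d_c=3$ for EEG. We show that the relevant count is $d_*=K+(d_c-1)K/r$, where $K$ is the sum of the ranks of the individual dipoles and $r$ is the rank of the source matrix.

For every full-spark MEG lead-field with $d_b$ sensors, the global optimum reconstructs almost every configuration of $d_a$ dipoles with fixed unknown orientations, in the small-noise limit, if and only if $d_a<rd_b/(r+1)$. No estimator does better, and the bound is up to twice the earlier one. For EEG with fixed orientations, $d_*$ is attained to within one sensor, a gain of up to a factor of three. Almost every configuration with rotating dipoles is reconstructed when $d_b>d_*+d_c-1$, for almost every lead-field. If $r=K$, full spark and $d_b>d_*$ suffice.

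In these cases the optimum is unique and has exactly the true support when the assumed noise variance is small and the actual noise is small relative to it. For uncorrelated dipoles it is then the only stationary point. We also show that the earlier guarantee fails on an open set of problems with rotating dipoles.

## Introduction

Source imaging with magnetoencephalography (MEG) or electroencephalography (EEG) seeks the neural currents behind a recording $B\in\mathbb R^{d_b\times d_t}$ from $d_b$ sensors at $d_t$ times. On a grid of $d_s>d_b$ voxels, the model is

$$B=\sum_{i=1}^{d_s}L_iS_i+N=LS+N. \tag{1}$$

Here $L_i\in\mathbb R^{d_b\times d_c}$ is the known lead-field of voxel $i$, $S_i\in\mathbb R^{d_c\times d_t}$ is its dipole moment, and $N$ is noise. Only $d_a$ of the blocks $S_i$ are nonzero. We take $d_c\in\{2,3\}$ throughout.

Wipf et al. (2010) introduced the empirical Bayesian method Champagne for this problem. Their main theorem assumes vanishing noise and

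$$d_ad_c<\operatorname{spark}(L)-1, \tag{2}$$

where the spark is the size of the smallest dependent set of columns. It asserts that the global minimum of the cost returns $S$, although the proof discards a null set of sources. It also asserts that uncorrelated dipoles produce no other local minima.

Related guarantees likewise count scalar components. Zhang et al. (2024) give the condition $d_ad_c<(d_b+1)/2$ for block sparse Bayesian learning from one measurement vector. Davies and Eldar (2012) determine how the rank of $S$ affects worst-case uniqueness of row-sparse solutions. For uncorrelated scalar sources, Wipf and Rao (2007) and Wipf and Nagarajan (2007) analyze local minima. Balkan et al. (2014) and Khanna and Murthy (2022) locate more such sources than there are sensors, a regime in which the time courses are no longer determined.

Counting components is wasteful, because a dipole with a fixed unknown orientation has just one time course. Subspace scanning exploits this when the time courses are linearly independent (Mosher et al., 1992). For dependent time courses, almost-sure identifiability bounds from parameter counting go back to Wax and Ziskind (1989). Hochwald and Nehorai (1996) and Guo et al. (2011) study identifiability with unknown polarization, the analogue of orientation. Our threshold for fixed orientations is the one that parameter counting suggests. Our contribution is to prove that Champagne attains it without being told the number of dipoles or their ranks, and that for MEG a spark hypothesis suffices. We also treat rotating dipoles and nonzero noise.

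The Modeling assumptions section fixes the cost and the source classes. The Conditions for perfect reconstruction section states the recovery theorem and its converse. The proofs are in the appendices.

## Modeling assumptions

We absorb a factor $d_t^{-1/2}$ into $B$, $S$ and $N$, so the empirical source correlations are $C_{ij}=S_iS_j^T$. The assumed noise covariance is $\epsilon I$. A covariance $\epsilon\Lambda$ with fixed $\Lambda\succ0$ reduces to this by whitening, which preserves the spark. Matrix norms are Frobenius norms.

Champagne minimizes

$$\mathcal L(\Gamma)=\operatorname{tr}[B^T\Sigma^{-1}B]+\log|\Sigma|,\qquad \Sigma=\epsilon I+L\Gamma L^T, \tag{3}$$

over block-diagonal $\Gamma$ with positive semidefinite $d_c\times d_c$ blocks $\Gamma_i$. The source estimate is $\hat S=\Gamma L^T\Sigma^{-1}B$. We call $\Gamma$ *stationary* if, for every $i$,

$$\nabla_i:=L_i^T(\Sigma^{-1}-\Sigma^{-1}BB^T\Sigma^{-1})L_i\succeq0,\qquad \nabla_i\Gamma_i=0. \tag{4}$$

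Every local minimum is stationary.

The *type* of a nonzero source consists of its active set $A$, the ranks $r_i=\operatorname{rank}S_i$, and $r=\operatorname{rank}S$. A dipole has a *fixed orientation* if $r_i=1$ and is *rotating* if $r_i>1$. Put

$$K=\sum_i r_i,\qquad d_*=K+\frac{(d_c-1)K}{r}. \tag{5}$$

Then $\max_i r_i\le r\le K$. The case $r=K$ permits arbitrarily strong correlations short of exact linear dependence between dipoles.

A source of a given type factors as $S_i=Q_iZ_iM$ for $i\in A$. The orientations are $Q_i\in\mathbb R^{d_c\times r_i}$, the mixing coefficients are $Z_i\in\mathbb R^{r_i\times r}$, and the waveform matrix $M\in\mathbb R^{r\times d_t}$ has rank $r$. *Almost every source* means Lebesgue-almost every $(Q,Z)$ and every such $M$.

## Conditions for perfect reconstruction

Write $k=\operatorname{spark}(L)-1$. The lead-field has *full spark* if $k=d_b$.

**Theorem 1.** *Fix a source type and assume one of the following.*

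- *(a) All orientations are fixed and $d_a<r\lfloor (k-d_a)/(d_c-1)\rfloor$.*
- *(b) $r=K$ and $d_*<k$.*
- *(c) $L$ lies outside a Lebesgue null set and $d_*+\kappa<d_b$, where $\kappa=0$ if all orientations are fixed and $\kappa=d_c-1$ otherwise.*

*Then the following properties hold for almost every source of that type. Under (b), they hold for almost every $Q$ and all sources of that type with those orientations.*

1) *There are $\epsilon_0,\eta,C>0$, depending on $L$ and $S$, such that $\mathcal L$ has a unique global minimum $\Gamma^*$ whenever $0<\epsilon\le\epsilon_0$ and $\|N\|^2\le\eta\epsilon$. At every voxel, $\operatorname{rank}\Gamma_i^*=r_i$. The associated estimate $S^*$ satisfies*

$$\|S^*-S\|+\max_i\|\Gamma_i^*-C_{ii}\|\le C(\epsilon+\|N\|). \tag{6}$$

2) *Under (b), if $C_{ij}=0$ for all $i\ne j$, the constants can be chosen so that $\Gamma^*$ is the only stationary point.*

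3) *For any fixed $\beta>0$, every global minimum gives $\|S^*-S\|=O(\sqrt\epsilon)$ as $\epsilon\to0$, uniformly over $\|N\|^2\le\beta\epsilon$.*

The proof is in Appendix B. By Property 1, inactive voxels are pruned exactly at positive noise, and each active dipole is correctly classified as fixed or rotating. Property 3 covers noise comparable in size to the assumed noise.

For MEG, condition (a) is exactly $d_*<k$. For EEG it follows from $d_*+1<k$. The table gives the largest number of fixed-orientation dipoles allowed for a full-spark MEG system with 275 sensors.

| Source rank $r$ | 1 | 2 | 5 | 10 | $d_a$ |
|---|---|---|---|---|---|
| Condition (2) | 137 | 137 | 137 | 137 | 137 |
| Theorem 1 | 137 | 183 | 229 | 249 | 273 |

Beyond 137 dipoles, the active lead-field columns are dependent. Even knowing the active voxels would not make the linear system uniquely solvable. Recovery is possible because a singular block $\Gamma_i$ costs less than a nonsingular one. That a cost with a free covariance matrix penalizes rank is known from affine rank minimization (Xin and Wipf, 2014).

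The next result shows that $d_*$ cannot be lowered.

**Theorem 2.** *Fix a source type with $d_*\ge d_b$.*

1) *Suppose $d_a\ge2$, $K\le d_b$ and $d_s\ge d_a+K$. There is a nonempty open set of pairs $(L,S)$, with $S$ of that type, on which reconstruction fails: for $N=0$, no sequence of global minima with $\epsilon\to0$ has $S^*\to S$.*

2) *Suppose all orientations are fixed, and either $d_*>d_b$, or $d_c=2$ and $L$ has full spark. Then no function of the noiseless data recovers almost every such rank-$r$ source on every active set of size $d_a$.*

The proof is in Appendix C. Together, the theorems give the exact MEG threshold for fixed orientations and every full-spark lead-field:

$$d_a<\frac{r}{r+1}\,d_b. \tag{7}$$

Theorem 2 also explains why Theorem 1 does not cover all rotating sources allowed by (2). Take two rotating MEG dipoles, five sensors and at least six voxels. Condition (2) holds for every full-spark $L$, but $d_*=4+4/r\ge5$. Since full-spark matrices are open and dense, the first assertion of the theorem of Wipf et al. (2010) fails on an open set. Their Lemma 1 assigns $d_c$ nonzero eigenvalues to each active voxel, which overlooks competitors with singular covariance blocks.

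## Conclusion

The number of sensors that Champagne needs is governed by the ranks of the sources, through $d_*$. The threshold is exact for MEG with fixed orientations. For rotating dipoles with $r<K$, our guarantee requires a generic lead-field, and it differs from the converse by $d_c-1$ sensors.

These results concern the cost function, and we make no claim about convergence of a particular iteration. Local minima are excluded only for uncorrelated dipoles. The noise tolerance depends on the configuration and may be very small for ill-conditioned lead-fields.

## Appendix A. Facts about semialgebraic sets

Semialgebraic sets are finite unions of sets defined by polynomial equations and inequalities. They are closed under Boolean operations, projections and closures. We use the following standard facts (Bochnak et al., 1998; van den Dries, 1998), in which all sets and maps are semialgebraic.

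- **(F1)** Maps do not increase dimension. A subset of a $d$-dimensional manifold either has interior, or has dimension less than $d$ and measure zero.
- **(F2)** Let $\mathcal I\subset\mathcal P\times\mathbb R^p$, and suppose each slice over a point of $\mathcal P$ has codimension at least $q$. For almost every $y$, the set $\{x:(x,y)\in\mathcal I\}$ has dimension at most $\dim\mathcal P-q$. It is empty if that number is negative.
- **(F3)** For nonempty $\mathcal P$, $\dim(\overline{\mathcal P}\setminus\mathcal P)<\dim\mathcal P$.
- **(F4)** A family of nonempty sets over an open subset of a manifold has a selection that is $C^1$ on a dense open subset.

## Appendix B. Proof of Theorem 1

Write $m=d_b$, $c=d_c$, $g=c-1$ and $n=m-K$. Let $E_i\subset\mathbb R^{d_sc}$ be the coordinate subspace of voxel $i$. A *block subspace* is a sum of subspaces of the $E_i$. Put $U_i=\operatorname{range}S_i\subset E_i$ and $U=\bigoplus_iU_i$. Let $\Pi$ be the orthogonal projector onto $(LU)^\perp$.

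The matrices with block ranks $r_i$ form a manifold. Its tangent space $\mathcal T_S$ at $S$ consists of the matrices $DS+X$, where $\operatorname{range}X\subset U$ and $D$ is a *tilt*. By a tilt we mean a block-diagonal matrix that maps $U$ into $U^\perp$ and vanishes on $U^\perp$.

Call $(L,S)$ *regular* if the following hold.

- **(R1)** $L$ is injective on $U+E_i$ for every $i$.
- **(R2)** Every sequence $X$ with $\sum_i\operatorname{rank}X_i\le K$ and $LX\to LS$ satisfies $X\to S$.
- **(R3)** $X\mapsto LX$ is injective on $\mathcal T_S$.

Condition (R1) is the one underlying subspace scanning. It implies that any block subspace $U'$ with $LU'\subset LU$ lies in $U$. Given (R1), condition (R3) says that $\Pi LDS=0$ forces the tilt $D$ to vanish. It also gives $\|X-S\|=O(\|L(X-S)\|)$ for $X$ near $S$ on the manifold.

We first derive the three properties from regularity, and then verify regularity.

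### The cost at a regular pair

We work along sequences with $\epsilon\to0$ and $\|N\|^2=O(\epsilon)$, and suppress the sequence index.

Let the columns of $W_i$ be an orthonormal basis of the row space of $S_i$, and let $W=[W_i]_{i\in A}$. Let $F_0$ be the $d_sc\times K$ block-diagonal matrix with blocks $S_iW_i$. Then $S=F_0W^T$, and $\Gamma^0=F_0F_0^T$ has blocks $C_{ii}$. Define

$$v(S)=\log|F_0^TL^TLF_0|,\qquad \ell=n\log\epsilon+K+v(S).$$

For any feasible $\Gamma$, put $G=\Gamma^{1/2}$ and $Y=GL^T\Sigma^{-1}B$. Then $\hat S=GY$ and $B-L\hat S=\epsilon\Sigma^{-1}B$, so

$$\tau:=\operatorname{tr}[B^T\Sigma^{-1}B]=\epsilon^{-1}\|B-L\hat S\|^2+\|Y\|^2. \tag{8}$$

**Lemma 1.** *Assume only that $L$ is injective on $U$.*

*(i) $\mathcal L(\Gamma^0)=\ell+O(1)$. The error is $o(1)$ if $\|N\|^2=o(\epsilon)$.*

*(ii) Suppose $\hat S\to S$. Let $F$ and $P$ be block diagonal with blocks $F_i=\hat S_iW_i$ and $P_i=W_i^TY_i^TY_iW_i$. Eventually $P\succ0$ and $\Gamma\succeq FP^{-1}F^T$. With $\Sigma_1=\epsilon I+LFP^{-1}F^TL^T$,*

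$$\mathcal L(\Gamma)\ge\ell+o(1)+\frac{\|B-L\hat S\|^2}{\epsilon}+\big(\operatorname{tr}P-\log|P|-K\big)+\log\frac{|\Sigma|}{|\Sigma_1|}. \tag{9}$$

*The last three terms are nonnegative.*

**Proof.** Let $\Sigma_0=\epsilon I+L\Gamma^0L^T$. Then $\log|\Sigma_0|=n\log\epsilon+v(S)+o(1)$ and $F_0^TL^T\Sigma_0^{-1}LF_0\to I$. Hence $\|\Sigma_0^{-1/2}LS\|^2\to\|W\|^2=K$. Since $\|\Sigma_0^{-1/2}N\|^2\le\|N\|^2/\epsilon$, part (i) follows.

For (ii), $F\to F_0$, so $F_i=G_iY_iW_i$ eventually has full column rank and $P_i\succ0$. The matrix $Y_iW_iP_i^{-1}W_i^TY_i^T$ is an orthogonal projector, which gives $\Gamma_i\succeq F_iP_i^{-1}F_i^T$. Now combine (8) with $\|Y\|^2\ge\operatorname{tr}P$ and

$$\log|\Sigma_1|\ge n\log\epsilon+\log|F^TL^TLF|-\log|P|.\qquad\blacksquare$$

**Lemma 2.** *Let $(L,S)$ be regular with $K<m$. If $\mathcal L(\Gamma)\le\ell+O(1)$, then $\|\hat S-S\|=O(\sqrt\epsilon)$.*

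**Proof.** Let $\sigma_1\ge\dots\ge\sigma_m$ be the singular values of $LG$, and put $\sigma=\sigma_{K+1}$. The hypothesis reads

$$\tau+\sum_j\log(1+\sigma_j^2/\epsilon)\le K\log(1/\epsilon)+O(1). \tag{10}$$

Thus $\tau=O(\log(1/\epsilon))$ and $\sigma^2=O(\epsilon^{1/(K+1)})$.

We use the maximal-volume principle (Goreinov and Tyrtyshnikov, 2001). Choose $\min(K,\operatorname{rank}LG)$ columns of $LG$ with the largest volume. If $\operatorname{rank}LG\le K$, they span its range. Otherwise the Cauchy–Binet formula bounds their volume below by a constant times $\sigma_1\cdots\sigma_K$, while any $K+1$ columns have volume at most $\sigma_1\cdots\sigma_{K+1}$. In both cases, every column is within $O(\sigma)$ of their span.

The corresponding columns of $G$ span a block subspace $U'$ with $\dim U'\le K$. There is therefore a matrix $G'$ with range in $U'$ and $\|L(G-G')\|=O(\sigma)$. Put $X=G'Y$. By (8),

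$$\|L(X-S)\|=O\big((\sigma+\sqrt\epsilon)\sqrt\tau+\sqrt\epsilon\big)\to0. \tag{11}$$

By (R2), $X\to S$. Hence $X$ eventually has block ranks $r_i$, and $U'\to U$. By (R1), $L$ is then uniformly injective on each $U'+E_i$. Every column of $G-G'$ lies in one of these spaces, so

$$\|\hat S-X\|=O(\sigma\sqrt\tau). \tag{12}$$

In particular $\hat S\to S$.

Now (9) shows that $P$ is bounded. Since $\Gamma\succeq FP^{-1}F^T$, the value $\sigma_K$ is bounded away from zero. Equation (10) then gives $\tau=O(1)$ and $\sigma^2=O(\epsilon)$. Equations (11) and (12), with (R3), give the stated rate. ∎

**Lemma 3.** *Let $(L,S)$ be regular with $K<m$, and let $\|N\|^2=o(\epsilon)$. Any sequence of stationary points with $\mathcal L(\Gamma)\le\ell+o(1)$ eventually has block ranks $r_i$ and satisfies (6). Any two such sequences for the same $\epsilon,N$ eventually coincide.*

**Proof.** By Lemma 2, inequality (9) applies, and its last three terms tend to zero. Hence

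$$\|B-L\hat S\|=o(\sqrt\epsilon),\qquad P\to I,\qquad \Sigma_1^{-1/2}\Sigma\Sigma_1^{-1/2}\to I.$$

Since $\Sigma_1$ is bounded, $L(\Gamma-FP^{-1}F^T)L^T\to0$. This matrix is a sum of positive semidefinite contributions from the voxels, and each $L_i$ is injective. Therefore $\Gamma\to\Gamma^0$.

We also have $\epsilon\Sigma^{-1}\to\Pi$ and $\sqrt\epsilon\,\Sigma^{-1}B\to0$. Thus $\epsilon\nabla_i\to L_i^T\Pi L_i$, which has rank $c-r_i$ by (R1). The equation $\nabla_i\Gamma_i=0$ eventually forces $\operatorname{rank}\Gamma_i\le r_i$. Equality follows from $\Gamma\to\Gamma^0$.

With $t=\sqrt\epsilon$, we can now write

$$\Gamma=(I+tD)F_0\Theta F_0^T(I+tD)^T,$$

where $D$ is a tilt and $\Theta\to I$ is symmetric and block diagonal. Eventually $\operatorname{range}\hat S_i=\operatorname{range}\Gamma_i$. Condition (R3) gives $\|\hat S-S\|=o(t)$, so $D\to0$. By (4), $(D,\Theta)$ is a critical point of the cost in these coordinates.

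Put $\Phi=L(I+tD)F_0$, $\Omega=\Theta+t^2(\Phi^T\Phi)^{-1}$ and $\tilde N=N/t$. Let $\Pi_\Phi$ project onto $(\operatorname{range}\Phi)^\perp$, and let $\Phi^+$ be the pseudoinverse. Then $\Sigma=\epsilon\Pi_\Phi+\Phi\Omega\Phi^T$ and $\Pi_\Phi B=t\,\Pi_\Phi(\tilde N-LDS)$. Consequently

$$\mathcal L-n\log\epsilon=\|\Pi_\Phi(\tilde N-LDS)\|^2+\|\Omega^{-1/2}\Phi^+B\|^2+\log|\Omega|+\log|\Phi^T\Phi|.$$

The right side is smooth in $(D,\Theta,t,\tilde N)$ near $(0,I,0,0)$. At $t=0$ and $\tilde N=0$, it equals

$$\|\Pi LDS\|^2+\operatorname{tr}\Theta^{-1}+\log|\Theta|+v(S),$$

because $\Phi^+B=W^T$ there and the diagonal blocks of $W^TW$ are identities. By (R3), this function has a nondegenerate minimum at $(0,I)$. The implicit function theorem gives a unique nearby critical point, with $\|D\|=O(t+\|\tilde N\|)$.

Thus $\|tD\|=O(\epsilon+\|N\|)$. The critical-point equation for $\Theta$ depends on the other variables only through $(tD,\epsilon,N)$, so $\|\Theta-I\|=O(\epsilon+\|N\|)$ as well. Finally, $\hat S=(I+tD)F_0\Theta\Omega^{-1}\Phi^+B$, which gives (6). ∎

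**Lemma 4.** *Assume (R1), $\|N\|^2=o(\epsilon)$, and $C_{ij}=0$ for $i\ne j$. Every sequence of stationary points has $\mathcal L(\Gamma)=\ell+o(1)$.*

**Proof.** Here $SS^T=\Gamma^0$. Put

$$V=\Sigma^{-1/2}B,\quad V_0=\Sigma^{-1/2}LS,\quad H=I-\epsilon\Sigma^{-1},\quad H_0=V_0V_0^T.$$

Then $V-V_0\to0$ and $0\preceq H\preceq I$.

The inequality $\sum_i\operatorname{tr}[\nabla_i\Gamma_i^0]\ge0$ reads $\|V^TV_0\|\le\|V_0\|$. Since $H_0$ has rank $K$,

$$\|H_0\|^2\le(1+o(1))\operatorname{tr}H_0\le(1+o(1))\sqrt K\,\|H_0\|.$$

Hence $\|H_0\|^2\le K+o(1)$. In particular, $\Sigma$ dominates a fixed positive multiple of $L\Gamma^0L^T$, so $\operatorname{tr}H\ge K-o(1)$.

The equality $\sum_i\operatorname{tr}[\nabla_i\Gamma_i]=0$ gives $\operatorname{tr}H=\operatorname{tr}[HH_0]+o(1)$. Using $\|H\|^2\le\operatorname{tr}H$, we obtain

$$\|H-H_0\|^2\le K-\operatorname{tr}H+o(1)\le o(1).$$

Therefore $\Sigma^{-1/2}\Sigma_0\Sigma^{-1/2}=I-H+H_0\to I$. It follows that $\mathcal L(\Gamma)=\mathcal L(\Gamma^0)+o(1)$, and Lemma 1(i) applies. ∎

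For a regular pair each $L_i$ is injective, so $\mathcal L$ is coercive and has a global minimum. If Property 1 failed for all choices of constants, we could choose violations with $\epsilon\to0$, $\|N\|^2/\epsilon\to0$ and $C\to\infty$. This contradicts Lemmas 1(i) and 3. In the same way, Property 2 follows from Lemmas 3 and 4, and Property 3 from Lemmas 1(i) and 2.

### Verification of regularity

Each of (a), (b) and (c) implies $K+c\le k$, and in particular $K<m$. In (a), the floor is at least two because $r\le K$. In (c), we discard the null set of lead-fields without full spark.

Hence (R1) holds when each $Q_i$ consists of distinct coordinate vectors. Injectivity is the nonvanishing of a polynomial Gram determinant, so (R1) holds for almost every $Q$.

We may assume $d_t=r$ and $M=I$. Indeed, (R1) and the tilt form of (R3) do not depend on $M$. For (R2), apply the case $M=I$ to $XM^+$. This shows that the block ranges of $X$ converge to the $U_i$, and injectivity of $L$ on $U$ then gives $X\to S$.

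**Lemma 5.** *Under (a), almost every source is regular.*

**Proof.** Write $S_i=q_iz_i^T$ and $h=\lfloor(k-K)/g\rfloor$, so that $K\le rh-1$. Let $V_i$ be the image of $LE_i$ in $\mathbb R^m/LU$. For almost every choice of orientations:

- (α) Any set of at most $h$ active spaces $V_i$, each of dimension $g$, is independent.
- (β) An inactive $V_j$ meets the sum of at most $h-1$ active spaces in dimension at most one.

Given (R1), these are lower bounds on ranks of matrices that are polynomial in the $q_i$. They hold at coordinate orientations because $K+hg\le k$, so they hold almost everywhere. Fix such orientations.

*Step 1: the tangent space.* Modulo $LU\otimes\mathbb R^r$, the space $L\mathcal T_S$ becomes $\sum_{i\in A}V_i\otimes z_i$. For $r\ge2$, we claim that for almost every $z$ and every voxel $j$, the linear system

$$w\otimes e_l=\sum_{i\in A}x_{il}\otimes z_i\quad(l=1,\dots,r),\qquad w\in V_j,\quad x_{il}\in V_i, \tag{13}$$

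has only the zero solution. It suffices to exhibit one such $z$ for each $j$.

Partition $A$ into possibly empty sets $A_1,\dots,A_r$ with $|A_1|\le h-1$ and all $|A_l|\le h$. If $j$ is active, place it in $A_2$. Set $z_i=e_l$ on $A_l$. Then (13) puts $w$ in both

$$\Lambda_j=V_j\cap\sum_{i\in A_1}V_i\qquad\text{and}\qquad\bigoplus_{i\in A_2}V_i.$$

If these spaces meet only at zero, then $w=0$, and (α) gives $x=0$. This includes every active $j$.

Otherwise, by (β), $\Lambda_j$ is a line in the second space. Choose $p\in A_2$ on which this line has a nonzero component, and change $z_p$ to $e_1+e_2$. In equation $l=1$, the $e_2$ component forces $x_{i1}=0$ on $A_2$, so again $w\in\Lambda_j$. In equation $l=2$, the $e_1$ component gives

$$x_{p2}+\sum_{i\in A_1}x_{i2}=0,$$

so $x_{p2}=0$ by (α). But $x_{p2}$ is the $p$-component of $w$, so $w=0$. Applying (α) first to the $e_2$ components and then to the others gives $x=0$. This proves the claim.

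Taking $w=0$ in the claim gives (R3). For $r=1$, (R3) follows directly from (α).

*Step 2: unbounded and lower-dimensional competitors.* Let $\mathcal X_A$ be the manifold of matrices with rank-one blocks on $A$ and zero blocks elsewhere. Its dimension is $d=K(r+g)$. A block of rank $p$ has $p(r+c-p)$ parameters. Hence

$$\mathcal X=\Big\{X:\sum_i\operatorname{rank}X_i\le K\Big\}$$

is the union of the $\mathcal X_{A'}$ with $|A'|=K$ and a remainder of dimension less than $d$.

Finite limits of $LX$ with $X\in\mathcal X$ and $\|X\|\to\infty$ also form a set of dimension less than $d$. To see this, apply (F3) to

$$\big\{\big(X/\sqrt{1+\|X\|^2},\,LX\big):X\in\mathcal X\big\}$$

and project onto the second coordinate.

By (R3), $L$ is an immersion almost everywhere on $\mathcal X_A$. By (F1), almost every $LS$ therefore avoids both this limit set and the image of the remainder. For such $S$, a failure of (R2) yields $S'\ne S$ in some $\mathcal X_{A'}$ with $LS'=LS$.

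*Step 3: the remaining competitors.* We use a Terracini-type tangency argument, as in tensor identifiability (Chiantini and Ottaviani, 2012). Suppose such an $S'$ exists for a set of $S$ of positive measure. By (F1) and (F4), it can be chosen as a $C^1$ function of $S$ on an open set, with $A'$ fixed. Take $S$ in this set for which (R1) and Step 1 hold. Differentiating $LS'=LS$ gives $L\mathcal T_S\subset L\mathcal T_{S'}$. The first space has dimension $d$, so the two are equal.

Let $U'$ be the sum of the block ranges of $S'$. Then $LU'\otimes\mathbb R^r\subset L\mathcal T_S$. If $r\ge2$, Step 1 gives $LU'\subset LU$. By (R1), $U'\subset U$ and $S'=S$, a contradiction.

If $r=1$, the equal spaces are the spans of the lead-field columns on $A$ and on $A'$. Condition (a) gives $Kc<k$, so $A'=A$, and again $S'=S$. ∎

**Lemma 6.** *Under (b), (R1) implies regularity. Under (c), almost every source is regular.*

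**Proof.** Put $\mathcal R=\operatorname{range}S$. Consider the statement

$$U\text{ is the only }K\text{-dimensional block subspace }U'\text{ with }\dim L(U'+\mathcal R)\le K. \tag{14}$$

Together with (R1), this implies (R2). Given a sequence as in (R2), enlarge the block ranges of each $X$ to a $K$-dimensional block subspace. Since rank cannot increase in a limit, every subsequential limit $U'$ satisfies the inequality in (14). Thus these subspaces converge to $U$, and $X\to S$.

Under (b), $\mathcal R=U$. The inequality in (14) then gives $LU'\subset LU$, so $U'=U$. Likewise, $\Pi LDS=0$ gives $LDU\subset LU$, so $DU\subset U$ and $D=0$. This settles (b).

For (c), fix $U$. For a $K$-dimensional block subspace $U'\ne U$, define

$$a_i=r_i-\dim(U_i\cap U_i'),\qquad a=\sum_i a_i,\qquad J=\sum_i a_i(r_i-a_i),$$

$$u=\dim(\mathcal R\cap U'),\qquad s=r-u,\qquad b=a-s.$$

We have $s\ge1$ because $\mathcal R$ projects onto every $U_i$. The number $b\ge0$ is the codimension of $(U\cap U')+\mathcal R$ in $U$. If $b=0$, then $U\subset U'+\mathcal R$, and (R1) excludes $U'$ as above. So assume $b\ge1$, and fix one of the finitely many possible lists of dimensions.

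The block subspace $U\cap U'$ has $J$ parameters. Modulo this subspace, $S$ is an $a\times r$ matrix of rank $s$. That is a condition of codimension $(a-s)(r-s)=bu$ on $Z$. By (F2), for almost every $Z$ the admissible intersections form a set of dimension at most $\mu=J-bu$. We may assume $\mu\ge0$.

Extending an intersection to $U'$ takes at most $ga$ further parameters. For fixed $U'$, requiring $L$ to have rank at most $K$ on the $(K+s)$-dimensional space $U'+\mathcal R$ has codimension $sn$. By (F2), almost every $L$ excludes all these competitors provided that

$$\mu+ga<sn. \tag{15}$$

To check (15), note that $J\le ga$ and $J\le g(K-a)$. If $u=0$, then $s=r$ and $\mu+ga\le gK<rn$, as required.

If $u\ge1$, then $J\ge bu\ge1$, so some dipole rotates. Condition (c) now gives $n>g+gK/r$, and it suffices to prove

$$(s+u)(\mu+gb)\le gsK. \tag{16}$$

Since $r_i\le c\le3$, we have $c\,a_i(r_i-a_i)\le gr_i$. Hence $gK\ge c(\mu+bu)$, and (16) follows whenever

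$$\mu(u-gs)\le b\,[\,su-g+g(s-1)(u-1)\,]. \tag{17}$$

There are three cases.

- If $u\le gs$ and $su\ge g$, the left side of (17) is nonpositive and the right side is nonnegative.
- If $x=u-gs\ge1$, then $\mu\le gs-b(u-g)\le g-x$. The left side of (17) is at most $x(g-x)\le1$, and the right side is at least one.
- If $su<g$, then $g=2$ and $s=u=1$. Thus $r=2$, every $r_i\le2$, and $K\ge2J=2(\mu+b)$. This gives (16) directly.

By Fubini's theorem, for almost every $L$, condition (R2) holds at almost every source. In particular, $L$ is injective on a full-measure subset of the source manifold.

If (R3) failed on a set of positive measure, (F1) would give an open set on which the differential has constant, deficient rank. There the map is locally a coordinate projection with fibers of positive dimension. By Fubini's theorem, such a map cannot be injective on a set of full measure. So (R3) holds almost everywhere. ∎

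This completes the proof of Theorem 1.

## Appendix C. Proof of Theorem 2

**Part 1.** The hypotheses give $n\ge0$ and $gK\ge rn$. First take $d_t=r$. Label $K$ inactive voxels $1,\dots,K$, and define a competitor on them by $S_j'=e_1z_j^T$, where any $r$ of the vectors $z_j\in\mathbb R^r$ are independent.

Let the first column of $L_j$ be $e_j\in\mathbb R^m$. Deal $r$ consecutive copies of each of $e_{K+1},\dots,e_m$ cyclically among these voxels. Each vector goes to $r$ distinct voxels, and each voxel receives at most $g$ vectors. Use them as the remaining columns of $L_j$, padding with zeros. Then $B=LS'$ has rank $r$, and $L\mathcal T_{S'}=\mathbb R^{m\times r}$.

Now take $S=F_0W^T$ of the prescribed type. We are free to choose the active lead-fields so that $LF_0$ is any injective $m\times K$ matrix $\Phi$ with $\Phi W^T=B$. We can make $v(S)=\log|\Phi^T\Phi|$ arbitrarily large:

- If $r<K$, the map $\Phi$ is prescribed only on $\operatorname{range}W^T$. Extend it injectively and scale it on a complement.
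- If $r=K$, then $|\Phi^T\Phi|=|B^TB|/|W|^2$. Since $d_a\ge2$, the row spaces of the dipoles can be chosen to make $W$ invertible but arbitrarily close to singular.

Arrange that $v(S)>v(S')$. Because $L\mathcal T_{S'}=\mathbb R^{m\times r}$, the implicit function theorem supplies a nearby competitor with the same data for every nearby pair $(L,S)$. Injectivity on the two block subspaces and the strict inequality persist. For $d_t>r$, multiply both sources by any $M$ near $[I\ \ 0]$.

By Lemma 1(i) applied to $S'$, the minimum cost is at most $n\log\epsilon+K+v(S')+o(1)$. If a sequence of minima had $S^*\to S$, Lemma 1(ii) would bound its cost below by $n\log\epsilon+K+v(S)+o(1)$. This is a contradiction.

**Part 2.** Again take $M=I$. If $d_*>m$, then $\dim\mathcal X_A=rd_*>rm$. The constant-rank argument at the end of Lemma 6 shows that $L$ is not injective on any full-measure subset of $\mathcal X_A$.

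It remains to treat $c=2$, full spark and $K=rn$. Partition $A$ into sets $A_1,\dots,A_r$ of size $n$, and set $S_i=e_1e_l^T$ on $A_l$. Full spark makes $L$ injective on $U$ and makes the $n$ spaces $V_i$ within each group independent. Hence $X\mapsto LX$ is a local diffeomorphism from $\mathcal X_A$ to $\mathbb R^{m\times r}$ at $S$. By polynomial nonvanishing, it is a local diffeomorphism on a dense open subset of every $\mathcal X_{A'}$ with $|A'|=K$.

Replace one voxel of $A_1$ by an inactive voxel, obtaining $A_1'$ and a new active set $A'$. Both columns of the voxels in $A_1'$, together with the first columns of those in $A\setminus A_1$, number $2n+K-n=m$. They therefore form a basis. Expand the first column of $LS$ in this basis, and keep the other columns of $S$ unchanged. The resulting $S'$ is supported in $A'$, has blocks of rank at most one, and satisfies $LS'=LS$.

Thus $S'$ is a limit of points of $\mathcal X_{A'}$ at which the map is a local diffeomorphism. Some open set of data is consequently the diffeomorphic image of open subsets of both $\mathcal X_A$ and $\mathcal X_{A'}$. At each such data point, an estimator misses at least one of the two sources. It cannot be correct almost everywhere on both manifolds. ∎
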